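# LEARNABLE SEQUENCES WITHOUT MONOTONICITY: PLAIN AND PREFIX DESCRIPTIONS

Claude

*Autonomous unpublished manuscript*

We put $X=\{0,1\}$ and write $X^n$, $X^*$, $X^\infty$ for the words of length $n$, all words, and the infinite sequences. The $i$-th letter of $z$ is $z_i$, and $z^n=z_1\dots z_n$. Logarithms are binary, and intervals such as $(a,b]$ consist of integers.

We begin with the question in informal terms. Daley [4] asked which sequences have a best effective method of description. Fuchs [7] gave the answer for monotonic operators: these *learnable* sequences are exactly the ones that are Schnorr random for some recursive probability measure. The theory was continued in [12] and related to Bennett's depth in [2]. Monotonicity enters it as a convention. We ask what remains learnable if each initial segment receives its own plain or prefix description, with or without its length being given.

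Very little remains. If the length is not given, no sequence is learnable. If it is given, $z$ is learnable iff some recursive method describes $z^n$ with a number of bits that grows more slowly than every unbounded nondecreasing recursive function. A method that is optimal up to an additive constant exists only for recursive $z$. The reason is that a length can serve as a hint. Given a method, we reserve for each word a later length at which the method does not expect it, and we shorten the descriptions of its continuations of that length.

The closest earlier results are these.

- Martin-Löf [10] proved for recursive $f$ with $\sum 2^{-f(n)}=\infty$ that every $z$ satisfies $C(z^n|n)<n-f(n)$ infinitely often. This improves one particular method, which describes a word by itself.
- Bennett [1] observed that, if the length is not given, even recursive sequences have infinitely many deep initial segments.
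- Moser and Stephan [11, Section 5] therefore supplied the length. They call $z$ *i.o. $O(1)$-deep* if, for every recursive time bound, the time-bounded complexity of $z^n$ given $n$ exceeds the true one by unbounded amounts. They showed that recursive sequences lack this property and that, for plain complexity, nonrecursive sequences which compute no diagonally nonrecursive function have it.

Theorem 2 implies that *every* nonrecursive sequence is i.o. $O(1)$-deep, for both plain and prefix complexity. Theorem 3 carries Martin-Löf's theorem over to *every* recursive method. It determines exactly which recursive savings $f$ can always be achieved on the sequences with $C(z^n|n)\ge\sqrt n$ for almost all $n$. For prefix descriptions the criterion is Martin-Löf's. For plain descriptions it is a strictly stronger condition.

Here are the precise notions. A *growth function* is a nondecreasing unbounded recursive function $\mathbb N\to\mathbb N$. As in [7], $f_1\le^* f_2$ means that for every growth function $g$ we have $f_1(n)\le f_2(n)+g(n)$ for almost all $n$.

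**Notations:**

(1) $C$ and $K$ are plain and prefix complexity [13]. The *block complexities* are $C_b(x)=C(x\mid |x|)$ and $K_b(x)=K(x\mid |x|)$. The letter $I$ stands for one of these four functions.

(2) A *bound* for $I$ is a recursive $F:X^*\to\mathbb N$ with $F\ge I$. The time-bounded complexity $I^T$ is a bound for all sufficiently large growth functions $T$. Conversely, a search for descriptions yields for each bound $F$ a $T$ with $I^T\le F$. So bounds may take the place of time bounds.

(3) The *cells* of a function $G:X^*\to\mathbb Z\cup\{\infty\}$ partition the words on which $G$ is finite. For $I=K$ there is only one cell. The words are grouped by $G(x)$ for $I=C$, by $|x|$ for $I=K_b$, and by the pair $(|x|,G(x))$ for $I=C_b$. The *weight* of a cell is the sum of $2^{-G(x)}$ over its words. A recursive $G$ whose cells have bounded weights is a *code* for $I$. When we define a code, all unmentioned values are $\infty$.

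(4) $w(t)=2\lceil\log(t+2)\rceil$ and $w(r,s)=w(r)+w(s)$. Thus $\sum_t2^{-w(t)}<1$.

**Definition:**

$z\in X^\infty$ is *$I$-learnable* iff there is a bound $F$ for $I$ such that $F(z^n)\le^*F'(z^n)$ for every bound $F'$. It is *strictly $I$-learnable* iff there is a bound $F$ such that $F(z^n)\le F'(z^n)+O(1)$ for every bound $F'$.

The first notion is that of [7], with $I$ in place of monotonic operator complexity. Counting and the Kraft–Chaitin theorem [13] give:

**Fact 1:** Every bound is a code with weights at most 2. Every code $G$ satisfies $I\le G+O(1)$.

**Fact 2:** Let $F$ be a bound. Let $(G_t)$ be a uniformly recursive family of codes with weights at most $a$, indexed by numbers or by pairs. Then $\min\big(F,\ c+\min_t(G_t+w(t))\big)$ is a bound for all large $c$.

Indeed, $\min(F,\min_t(G_t+w(t)))$ has weights at most $2+a$. It is recursive, because $G_t\ge-\log a$ leaves only finitely many $t$ to inspect for each word. Now apply Fact 1.

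The minimum of finitely many bounds is a bound. In the proofs of Theorem 1 and of the positive parts of Theorem 3, replacing $F$ by a smaller bound only strengthens the claim. There we assume $F(x)\le|x|+c_0$ whenever $I\ne K$.

The first theorem says that every bound can be improved on all sequences at once, in every interval $(n,8n)$.

**Theorem 1.**

Let $F$ be a bound for $I$. There are a bound $F'\le F$ and a constant $c'$ such that for all $z\in X^\infty$ and $n\ge4$ the number
$$D=\max_{n<m<8n}\big(F(z^m)-F'(z^m)\big)$$
satisfies the following.

(a) If $I\in\{C_b,K_b\}$, then $D+c'\log(D+2)\ge\min(F'(z^n),\log n)$.

(b) If $I\in\{C,K\}$, then $D\ge\log n-c'\log\log n$.

**Proof:**

We first distribute the hints. A random distribution would work on average. We remove the randomness by a standard count of the nonzero coordinates of a vertex, in the spirit of [5] and [8].

**Fact 3:** Let $I\neq K$ and $L\geq 1$, and let $W$ be a finite set of integers greater than $M$. Let $d:W\to\mathbb Z$ satisfy $\sum_{m\in W}2^{-d(m)}\ge1$, with $d$ constant if $I=C$. One can compute $H\subseteq X^M$ and $\alpha:X^M\setminus H\to W$ such that
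$$G(x)=F(x)-d(|x|)\qquad\text{for }x^M\notin H,\ \ \alpha(x^M)=|x|,\ \ F(x)<L$$
defines a code with weights at most 2. Moreover $|H|\le L|W|$, and $|H|\le L$ if $I=C$.

Choose a rational probability vector $\pi$ on $W$ with $\pi(m)\le2^{-d(m)}$. Let $J$ be the set of cells of $F$ that contain a word $x$ with $|x|\in W$ and $F(x)<L$. Then $|J|\le L|W|$, and $|J|\le L$ if $I=C$. For $Z\in J$, $y\in X^M$ and $m\in W$ put
$$\gamma_Z(y,m)=\sum\{2^{d(m)-F(x)}: x\in Z\cap X^m,\ x^M=y,\ F(x)<L\}.$$
Consider the polytope of all $\xi\ge0$ with
$$\sum_m\xi(y,m)=1\quad(y\in X^M),\qquad \sum_{y,m}\gamma_Z(y,m)\xi(y,m)=\sum_{y,m}\gamma_Z(y,m)\pi(m)\quad(Z\in J).$$
It contains $\xi(y,m)=\pi(m)$. The last sum is at most the weight of $Z$, hence at most 2.

Compute a vertex $\xi$. It has at most $2^M+|J|$ nonzero coordinates, and each $y$ accounts for at least one. So the set $H$ of those $y$ that account for two or more has at most $|J|$ elements. For $y\notin H$ define $\alpha(y)$ by $\xi(y,\alpha(y))=1$. Each cell of $G$ lies in one $Z\in J$ and has weight at most $\sum_{y\notin H}\gamma_Z(y,\alpha(y))\le2$. This proves Fact 3.

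(a) For $r,s\in\mathbb N$ and $i\ge r$ apply Fact 3 with
$$M=2^i,\qquad W=(2^i,2^i+2^r],\qquad d=r,\qquad L=2^s.$$
Call the exceptional set $H_{i,r,s}$; it has at most $2^{r+s}$ elements. The sets $W$ for different $i$ are disjoint, and cells do not mix lengths. So for fixed $r,s$ the resulting codes join into one code $G_{r,s}$ with weights at most 2. We need two further codes.

- $G'_{r,s}(x)=r+s$ if, for some $i\ge r$, we have $2^{i-1}<|x|\le2^i$ and $x$ is a prefix of a word in $H_{i,r,s}$. Its weights are at most 1.
- $E(x)=F(x^M)+|x|-M$, where $M$ is the power of 2 with $M<|x|\le2M$. Its weights are at most 2.

By Facts 1 and 2 there is $c\ge c_0$ such that
$$F'=\min\Big(F,\ c+E,\ c+\min_{r,s}\big(\min(G_{r,s},G'_{r,s})+w(r,s)\big)\Big)$$
is a bound.

Fix $z$ and $n$, and let $M=2^j$ satisfy $M/2<n\le M$. Then $F(z^m)\le F'(z^m)+D$ for $m\in(M,4M]$. Let $\rho$ be least such that
$$r>D+c+w(r,r+2)\quad\text{for all }r\ge\rho.\tag{5}$$
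Then $\rho\ge7$ and $\rho=D+O(\log(D+2))$, with a constant depending only on $c$. If $\rho>j$, then $\log n<\rho$ and we are done. Assume $\rho\le j$.

**Fact 4:** Let $i\in\{j,j+1\}$, $\rho\le r\le i$ and $s\le r+2$. If $F(z^m)<2^s$ for all $m\in(2^i,2^i+2^r]$, then $F'(z^m)\le r+s+w(r,s)+c$ for all $m\in(2^{i-1},2^i]$.

If $z^{2^i}\notin H_{i,r,s}$, then at $m=\alpha(z^{2^i})$ the code $G_{r,s}$ gives $F(z^m)-F'(z^m)\ge r-w(r,s)-c>D$, which is impossible. Hence $z^{2^i}\in H_{i,r,s}$, and $G'_{r,s}$ gives the assertion.

We use Fact 4 twice. Put $a=F(z^{2M})$, and let $r\ge\rho$ be least with $a<2^{r+1}$. Since $c_0<\rho\le j$, we have $a\le2M+c_0<4M$, so $r\le j+1$. For $m\in(2M,2M+2^r]$ the code $E$ gives
$$F(z^m)\le a+2^r+c+D<2^{r+2}.$$
Fact 4 with $i=j+1$ and $s=r+2$, together with (5), now yields
$$F(z^m)\le D+2r+2+w(r,r+2)+c<3r+2\qquad(M<m\le2M).$$
In particular $a<3r+2<2^r$, so $r=\rho$ by minimality. Therefore Fact 4 also applies with $i=j$, $r=\rho$ and $s=\lceil\log(3\rho+2)\rceil$. It gives
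$$F'(z^n)\le\rho+O(\log\rho)=D+O(\log(D+2)).$$

(b) For $j\ge1$ write $M=2^j$. We construct $F'$ so that every $z$ gains at least $j-O(\log (j+1))$ at some length in $(M,4M]$. Taking $j=\lceil\log n\rceil$ then proves (b).

For $I=K$ it suffices to follow Bennett's observation. Compute $m_j\in(M,2M]$ with $\sum_{|x|=m_j}2^{-F(x)}\le2^{-j}$. Put $G_j=F-j$ on $X^{m_j}$ and apply Fact 2.

Let $I=C$. The words with $F(x)<2j$ form at most $2j$ cells. So we can compute $m_j\in(M,2M]$ with
$$\sum\{2^{-F(x)}:|x|=m_j,\ F(x)<2j\}\le4j/M.$$
Define three codes, each with weights at most 2.

- $G_j(x)=F(x)-j+\lceil\log4j\rceil$ for the words in this sum.
- $G'_j$ is the code of Fact 3 for $2M$ in place of $M$, with $W=(2M,4M]$, $d=j+1$ and $L=4M+c_0+1$. Its exceptional set $H_j$ has at most $2^{j+c_1}$ elements, for a constant $c_1$.
- $G''_j(x)=j+c_1$ for the prefixes of length $m_j$ of the words in $H_j$.

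Form $F'$ from these three families by Fact 2. If $z^{2M}\notin H_j$, then $G'_j$ provides the gain. If $z^{2M}\in H_j$, the gain occurs at length $m_j$. It comes from $G''_j$ if $F(z^{m_j})\ge2j$, and from $G_j$ otherwise. ∎

**Theorem 2.** (Characterization of the learnable sequences)

(a) No sequence is $C$-learnable or $K$-learnable.

(b) For $I\in\{C_b,K_b\}$ the following are equivalent:

- (i) $z$ is $I$-learnable;
- (ii) $F(z^n)\le^*0$ for some bound $F$ for $I$;
- (iii) there is a recursive sequence of rational probability distributions $P_n$ on $X^n$ with $-\log P_n(z^n)\le^*0$.

(c) For $I\in\{C_b,K_b\}$, $z$ is strictly $I$-learnable iff $z$ is recursive.

**Proof:**

(a) By Theorem 1(b), for every bound $F$ there is a bound $F'$ with $F(z^m)-F'(z^m)\ge\frac12\log(m/8)$ infinitely often.

(b) "(i) ⇒ (ii)": Let $F$ witness (i), and take $F'$ and $D=D(n)$ from Theorem 1. If $g$ is a growth function, so is $m\mapsto g(\lfloor m/8\rfloor)$. Hence $D(n)\le g(n)$ for large $n$. Thus $D\le^*0$, and consequently $D+c'\log(D+2)\le^*0$. This quantity is eventually below $\log n$, so Theorem 1(a) gives $F'(z^n)\le^*0$.

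"(ii) ⇒ (i)" holds because bounds are nonnegative.

"(ii) ⇔ (iii)": Since $C_b\le K_b+O(1)$ and $K_b\le2C_b+O(1)$, we may assume $I=K_b$. Given $F$, normalize $2^{-F}$ on $X^n$ to obtain $P_n\ge2^{-F}$. Given $(P_n)$, the function $\lceil-\log P_{|x|}(x)\rceil$ is a code, and Fact 1 applies.

(c) Let $F$ witness strict learnability. Then $D(n)$ is bounded, so $F'(z^n)$ is bounded by Theorem 1(a). Hence $C(z^n|n)=O(1)$, which implies that $z$ is recursive by Meyer's theorem [9]. Conversely, for recursive $z$ the function with value 0 on the prefixes of $z$ is a code. ∎

The classes in (b) and (c) differ. Let $\beta(k)$ be $k$ plus the longest running time of a halting program among the first $k$ programs. Let $z$ have ones exactly at $\beta(1),\beta(2),\dots$. As $\beta$ dominates every recursive function, $z$ is nonrecursive and the number $k_n$ of ones in $z^n$ satisfies $k_n\le^*0$. Running the first $k_n$ programs for $n$ steps recovers $z^n$ from $n$ and $k_n$. So some bound for $K_b$ satisfies $F(z^n)\le w(k_n)+O(1)\le^*0$.

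Next we determine how much can always be saved infinitely often.

**Definition:**

$z$ is *rich* iff $C_b(z^n)\ge\sqrt n$ for almost all $n$. A recursive $f:\mathbb N\to\mathbb N$ is *unavoidable* for $I$ iff for every bound $F$ there are a bound $F'$ and a constant $c$ such that every rich $z$ satisfies
$$F(z^n)-F'(z^n)\ge f(n)-c\quad\text{for infinitely many }n.$$

**Theorem 3.** (Exact size of the oscillations)

Let $f:\mathbb N\to\mathbb N$ be recursive.

(a) $f$ is unavoidable for $K_b$ iff $\sum_n2^{-f(n)}=\infty$. In that case $F'$ and $c$ can be chosen so that, in addition, every $z$, rich or not, satisfies $F'(z^n)\le\max(F(z^n)-f(n),0)+c$ infinitely often.

(b) $f$ is unavoidable for $C_b$ iff $\displaystyle\limsup_{n\to\infty}\sum_{n<m\le2^n}2^{-f(m)}>0$.

In either case, if the condition fails, there are a bound $F$ and a rich $z$ with $F(z^n)-I(z^n)-f(n)\to-\infty$.

**Proof:**

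Write $\varepsilon_m=2^{-f(m)}$.

(a) Suppose $\sum\varepsilon_m<\infty$. We use Martin-Löf's argument, with $F(x)=|x|+c_0$. For each integer $t$, the event $K_b(z^n)\le n-f(n)+t$ has uniform measure at most $2^t\varepsilon_n$. By the Borel–Cantelli lemma, almost every $z$ has the property in the last sentence of the theorem. Almost every $z$ is also rich.

The divergent case rests on a weighted form of the problem of containing a fire on a tree (cf. [3]).

**Fact 5:** Let $W$ be a finite set with $\sum_{m\in W}\varepsilon_m>1$. For $m\in W$ let $P_m:X^m\to(0,\varepsilon_m]$ be rational-valued with $P_m(X^m)\le1$. One can compute sets $A_m\subseteq X^m$ with $P_m(A_m)\le2\varepsilon_m$ such that every $z$ has $z^m\in A_m$ for some $m\in W$.

Treat the $m\in W$ in increasing order. Call a word *uncovered* if it has no prefix in a set chosen so far. When $m$ is reached, put
$$\Phi=\sum_{i\in W,\ i\ge m}\varepsilon_iP_i(\text{uncovered words of }X^i).$$
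Let $R$ be the set of uncovered words of $X^m$, and put
$$Q(x)=\sum_{i\in W,\ i>m}\varepsilon_iP_i(xX^{i-m})\quad(x\in R),\qquad a=P_m(R),\qquad q=Q(R).$$
Thus $\Phi=\varepsilon_ma+q$. If $a\le\varepsilon_m$, take $A_m=R$ and leave the later sets empty. Then we are done.

Otherwise list $R$ by decreasing ratio $Q/P_m$, as in the Neyman–Pearson lemma. Let $A_m$ be the shortest initial part of the list with $P_m(A_m)\ge\varepsilon_m$. Then $P_m(A_m)\le2\varepsilon_m$ and $Q(A_m)\ge q\varepsilon_m/a$. So the next value of $\Phi$ is $\Phi'=q-Q(A_m)\le q(1-\varepsilon_m/a)$. By the Cauchy–Schwarz inequality,
$$\sqrt{\Phi'}+\varepsilon_m\le\sqrt q\,\sqrt{1-\varepsilon_m/a}+\sqrt{\varepsilon_ma}\,\sqrt{\varepsilon_m/a}\le\sqrt\Phi.$$
Initially $\Phi\le S:=\sum_{m\in W}\varepsilon_m$. If the second case occurred at every $m$, we would get $S\le\sqrt S$, contrary to $S>1$. This proves Fact 5.

Now let $\sum\varepsilon_m=\infty$. The sum over the $m\geq 1$ with $f(m)\le2\log m$ still diverges. Split these $m$ effectively into finite sets $W$ as in Fact 5, and apply it to $P_m(x)=2^{-\max(F(x),f(m))}$. Put
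$$G(x)=\max(F(x)-f(m),0)\qquad(x\in A_m).$$
The cell of length $m$ has weight $P_m(A_m)/\varepsilon_m\le2$. So $F'=\min(F,G+c)$ is a bound for some $c$. Every $z$ meets infinitely many $A_m$, which gives the assertion about all $z$. If $z$ is rich, then $F(z^m)\ge\sqrt m-O(1)>f(m)$ for all large $m$ among these. Hence $f$ is unavoidable.

(b) "⇐": Put $\varphi(M)=2^{\lfloor M^{1/3}\rfloor}$. For large $n$ we have $n<\varphi(n)$ and $2^n\le\varphi(\varphi(n))$. So there is $e\in\mathbb N$ such that
$$\sum_{M<m\le\varphi(M)}\varepsilon_m\ge2^{-e}$$
for infinitely many $M$. Search for such numbers $M_1<M_2<\dots$ with $\varphi(M_i)\le M_{i+1}$. Apply Fact 3 with
$$M=M_i,\qquad W=(M_i,\varphi(M_i)],\qquad d=f-e,\qquad L=\varphi(M_i)+c_0+1.$$
The resulting codes join into one code $G$, and $F'=\min(F,G+c)$ is a bound for some $c$.

The exceptional set $H_i$ is computable from $M_i$ and has at most $L|W|$ elements. So its words satisfy $C_b(y)\le2M_i^{1/3}+O(1)$. A rich $z$ therefore has $z^{M_i}\notin H_i$ for almost all $i$. At $m=\alpha(z^{M_i})$ it gains at least $f(m)-e-c$.

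"⇒": Suppose the sums in (b) tend to 0. We construct $F$ and $z$ as in the last sentence of the theorem. The length of a plain description carries information, and we make it reveal the remote past of $z$. A hint about that past is then of no use.

We may assume $f(m)\le\lceil2\log m\rceil$ for $m\ge 1$, since lowering $f$ to this value preserves the supposition and strengthens the claim.

For $j\ge1$ let $B_j=(2^j,3\cdot2^{j-1}]$. Let $\Theta$ be the recursive tree of words $x$ that obey the following rules for all $j\ge1$, as far as the positions exist:
$$x_{2^j}=x_j;\qquad\text{if }x_j=1,\text{ then }x_i=0\text{ for all }i\in B_j.$$
The positions $2^j$ and the sets $B_j$ are pairwise disjoint. So each letter is either prescribed by the earlier ones or is *free*. Let $p$ be the measure that chooses the free letters by a fair coin.

For $m\ge1$ put $k(m)=\lfloor\log m\rfloor$. Which positions $i\le m$ are free depends only on the prefix $u\in\Theta$ of length $k=k(m)$. Let $\ell(u,m)$ be the number of free positions in $(k,m]$. Then $u$ has $2^{\ell(u,m)}$ extensions in $\Theta\cap X^m$, all equally likely under $p$. For $k\ge2$ the positions in $(3\cdot2^{k-2},2^k)$ are always free. Hence $\ell(u,m)\ge m/8-1$.

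**Fact 6:** For fixed $m$, at most four words $u\in\Theta\cap X^{k(m)}$ share a value of $\ell(u,m)$.

We may assume $k=k(m)\ge2$. Put $h=\lfloor\log k\rfloor$. We have
$$\ell(u,m)=b_m-\sum_{j=1}^ku_j\,|B_j\cap(k,m]|,$$
with $b_m$ independent of $u$. The coefficient of $u_j$ is $0$ for $j<h$, and it is $2^{j-1}$ for $h<j<k$. By uniqueness of binary expansions, $\ell(u,m)$, $u_h$ and $u_k$ determine all $u_j$ with $j>h$. For $j\le h$ we have $u_j=u_{2^j}$ and $j<2^j\le k$. Downward induction thus determines the remaining letters. This proves Fact 6.

Consequently $G(x)=\ell(x^{k(m)},m)$, for $x\in\Theta\cap X^m$ and $m\geq 1$, is a code for $C_b$ with weights at most 4. Choose $c$ so that $F(x)=\min(G(x),|x|)+c$ is a bound.

The sums $S(k)=\sum_{k<i<2^{k+1}}\varepsilon_i$ tend to 0, and so does $\sigma(k)=\sup_{k'\ge k}S(k')$. For $i\geq 1$ put $\delta_i=\varepsilon_i/(4\sigma(k(i)))$. If $i<2^{k+1}$, then $\sigma(k(i))\ge S(k)$. Hence
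$$\sum_{k<i<2^{k+1}}\delta_i\le\tfrac14\qquad\text{for all }k.\tag{6}$$
For a path $z$ through $\Theta$, call $i$ *bad* if $C_b(z^i)<G(z^i)+\log\delta_i-1$. Fewer than $2^{t+1}$ words of length $i$ have $C_b<t$. Therefore
$$p(i\text{ is bad}\mid z^{k(i)}=u)\le\delta_i\qquad\text{for each }u\in\Theta\cap X^{k(i)}.\tag{7}$$
Let $e_m$ be the probability that none of $1,\dots,m$ is bad, with $e_0=1$. The following induction is modelled on the local lemma [6].

**Fact 7:** $e_m\ge e_{k(m)}/2$ for all $m\ge1$.

Let $k=k(m)$ and $k<i\le m$. Then $k(i)\le k$ and $e_{k(i)}\le2e_k$. The second inequality is trivial for $k=0$. For $k\ge1$ it follows from $k(i)\ge k(k)$ and the induction hypothesis.

Whether one of $1,\dots,k(i)$ is bad depends only on $z^{k(i)}$. By (7), the probability that $i$ is bad while $1,\dots,k$ are not is therefore at most $\delta_ie_{k(i)}\le2\delta_ie_k$. Summing over $i$ and using (6) gives $e_k-e_m\le e_k/2$. This proves Fact 7.

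So all $e_m$ are positive. By compactness, some path $z$ through $\Theta$ has no bad $i$. For this path
$$F(z^m)-C_b(z^m)-f(m)\le c+3+\log\sigma(k(m))\longrightarrow-\infty.$$
Finally $C_b(z^m)\ge m/8-O(\log m)$, so $z$ is rich. ∎

Each finite sum $\log n+\log\log n+\dots+\log\cdots\log n$, rounded to a natural number, is unavoidable for both block complexities. The two criteria nevertheless differ. Put $t_1=2$ and $t_{i+1}=2^{t_i}$, and let
$$f(m)=\lceil\log(i(t_{i+1}-t_i))\rceil\qquad(t_i<m\le t_{i+1}).$$
The $i$-th interval contributes between $1/(2i)$ and $1/i$ to $\sum2^{-f(m)}$, and $(n,2^n]$ meets at most two of these intervals. So $f$ is unavoidable for $K_b$ but not for $C_b$. Martin-Löf's theorem was stated for plain complexity, yet only its prefix version extends to all bounds with the same criterion.

The term $\log n$ in Theorem 1 cannot be replaced by $(1+\eta)\log n$ for any $\eta>0$. In (a) this follows from the Borel–Cantelli argument above, which also works for $C_b$. In (b) it follows because a recursive $z$ has a bound with $F(z^n)\le\log n+O(\log\log n)$.

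The statistical picture of [7] is thus reversed. Let $p$ be a rational-valued recursive probability measure without atoms. With monotonic operators, $p$-almost every sequence is learnable. Now put $\eta_n=\max_{|x|=n}p(xX^\infty)$. Then $g(n)=\lfloor-\frac12\log\eta_n\rfloor$ is a growth function, and $C_b(z^n)\le g(n)$ has probability at most $2\sqrt{\eta_n}\to0$. By Theorem 2, $p$-almost no sequence is learnable in any of the four senses studied here.
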